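# A doubly exponential sample bound for identifying probabilistic residual automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic language generated by a Probabilistic Residual Finite State Automaton (PRFA) has a canonical base, which gives the states of its minimal PRFA. We study how many random words are needed to recover this base. Targets have real parameters and at most $n$ states. Their nonzero parameters, the probability of visiting each state, and the distance from each state to the convex hull of the others are all at least $\gamma$, where $\gamma\le n^{-4}$. We show that $\gamma^{-O(2^n)}$ words suffice. In the worst case, $\gamma^{-2^{\Omega(n)}}$ words are necessary over alphabets of at least $\log n$ letters, and $\gamma^{-2^{\Omega(n/\log n)}}$ over two letters. These lower bounds hold for learners of unlimited computing power, even if they only estimate the number of states within a constant factor.

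## Introduction

Very different probabilistic automata can generate the same stochastic language, so "the structure of the target" has no meaning in general. Esposito, Lemay, Denis and Dupont [1] found a non deterministic class in which it has one: the states of a minimal PRFA are determined by its language. They also gave an algorithm that identifies the language from exact prefix probabilities, and suggested that correct structures could be inferred from empirical frequencies as well.

Denis and Esposito later proved that probabilistic automata are identifiable in the limit with probability one, and proposed a learning algorithm for PRFA [2]. Denis, Esposito and Habrard obtained convergence rates, for each fixed target, for a canonical form with signed weights [3]. Another learner based on residuals is given in [4]. On the negative side, deciding whether a reduced probabilistic automaton is residual is PSPACE-complete [5], and even deterministic automata cannot be identified from a polynomial amount of data [6]. The usual response to this last difficulty is to assume that the states are well separated [7]. Singly exponential sample lower bounds are known for recovering the parameters of other hidden variable models [8, 9].

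We show that the cost for PRFA is doubly exponential, even when no transition is rare, no state is rarely visited, and no state is close to a mixture of the others. We construct two such PRFA, with at most $n$ states and real parameters, whose sizes differ by any prescribed constant factor and whose languages are at distance $2^{-2^{\Omega(n)}}$. This uses $\log n$ letters. Two letters suffice at the price of a factor $\log n$ in the top exponent. An upper bound shows that doubly exponential growth is the true answer. We know of no earlier doubly exponential sample lower bound for PRFA.

It is easy to build a PRFA in which only very rare words single out some state. This alone proves nothing, because a learner may compute that state from the probabilities of frequent words. Nor can we perturb an automaton by an arbitrarily small amount, because the upper bound keeps our targets of different sizes apart. The construction therefore uses a counter whose states are vectors that almost cancel. It combines two classical devices. The first is repeated squaring, used for instance in [10] to force doubly exponentially small probabilities in games. The second is Turakainen's simulation of signed weights by positive ones [11].

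Section 1 defines the class of targets, and Section 2 proves the upper bound. Section 3 describes the counter, and Section 4 turns it into two PRFA. Section 5 derives the lower bounds, both for random samples and for the rich samples of [1] given with finite precision.

## 1 Probabilistic automata and residual polytopes

A *stochastic language* is a probability distribution $L$ on $\Sigma^*$. When $L(u\Sigma^*)>0$, its *residual* by $u$ is given by $u^{-1}L(w)=L(uw)/L(u\Sigma^*)$. We use the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for vectors and for functions on $\Sigma^*$. The indicator vector of a set or element $X$ is $\mathbf 1_X$, and $\mathbf 1$ is the all-ones column. We write $\log$ for the logarithm in base 2.

A *probabilistic automaton* (PFA) $A=\langle\Sigma,Q,\varphi,\iota,\tau\rangle$ has an initial distribution $\iota$, non negative transition matrices $M_x=(\varphi(q,x,q'))_{q,q'}$, and stopping probabilities $\tau=\mathbf 1-\sum_xM_x\mathbf 1\ge0$. Every state must have a path to a state where $\tau>0$. With $M_u$ the product of the matrices along $u$, the automaton generates $L_A(u)=\iota M_u\tau$. Let $L_{A,q}$ be the language generated from state $q$. Then

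$$L_A(u\Sigma^*)=\iota M_u\mathbf 1,\qquad u^{-1}L_A=\sum_q\frac{(\iota M_u)(q)}{\iota M_u\mathbf 1}\,L_{A,q}.\tag{1}$$

The automaton is a *PRFA* if every $L_{A,q}$ is a residual of $L_A$. A word $u$ *isolates* $q$ if $\iota M_u$ has support $\{q\}$. By (1), a PFA in which every state is isolated by some word is a PRFA.

If a PRFA generates $L$, then by (1) the convex hull $P(L)$ of the residuals of $L$ is the convex hull of the state languages. The vertices of this polytope are the residuals by the words of the *base* of $L$. Their number, written $\mathrm{size}(L)$, is the number of states of a minimal PRFA of $L$ [1, Theorems 1 and 2].

**Definition 1.** *Let $0<\gamma<1$. A PRFA $A$ is $\gamma$-robust if:*

- *(R1) every nonzero value of $\iota$, $\varphi$ and $\tau$ is at least $\gamma$;*
- *(R2) every $L_{A,q}$ is at $\|\cdot\|_\infty$-distance at least $\gamma$ from the convex hull of the languages of the other states;*
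- *(R3) each state is visited by a random run with probability at least $\gamma$.*

*The class of languages on $\Sigma$ generated by $\gamma$-robust PRFA with at most $n$ states is denoted by $\mathcal C(n,\gamma,\Sigma)$.*

Condition (R2) is a convex form of the distinguishability of [7]. A similar condition is used for non negative matrix factorization in [12]. It implies that the states are exactly the vertices of $P(L_A)$, so a robust PRFA is minimal.

## 2 Estimating the base

Let $\pi=\gamma^{2^n}$. Let $d(L,L')$ be the supremum of $|L(X)-L'(X)|$ over the sets $X=\{u\}$ and $X=u\Sigma^*$. The first lemma uses the subset construction as in [5].

**Lemma 1.** *If $L\in\mathcal C(n,\gamma,\Sigma)$, every vertex of $P(L)$ has the form $u^{-1}L$ with $L(u\Sigma^*)\ge\pi$.*

*Proof.* Take a robust PRFA $A$ of $L$ and a state $q$. By (1) and (R2), any word whose residual is $L_{A,q}$ isolates $q$. Along a shortest word $u$ isolating $q$, the successive supports are distinct nonempty sets of states. Hence $|u|\le2^n-2$, and (R1) gives $L(u\Sigma^*)\ge\gamma^{|u|+1}\ge\pi$. □

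The next lemma is a quantitative version of the proof of base unicity in [1].

**Lemma 2.** *Let $L,L'\in\mathcal C(n,\gamma,\Sigma)$ and $0<\eta\le\gamma/3$. If $d(L,L')\le\eta\gamma\pi/6$, there is a bijection between the vertices of $P(L)$ and of $P(L')$ that moves each vertex by at most $\eta$ in $\|\cdot\|_\infty$.*

*Proof.* Put $\rho=\eta\gamma/3$. For $u$ as in Lemma 1, the residual $u^{-1}L'$ is defined and

$$\|u^{-1}L-u^{-1}L'\|_\infty\le 2d(L,L')/\pi\le\rho.$$

By symmetry, every vertex of either polytope is within $\rho$ of the other polytope.

Fix a vertex $H$ of $P(L)$. It is within $\rho$ of a convex combination $\sum_j\alpha_jH'_j$ of the vertices of $P(L')$. Each $H'_j$ is within $\rho$ of a convex combination of the vertices of $P(L)$. Let $1-\beta_j$ be the weight of $H$ in the latter. Then $H$ is within $2\rho$ of a combination in which the other vertices have total weight $\sum_j\alpha_j\beta_j$, so (R2) gives $\gamma\sum_j\alpha_j\beta_j\le2\rho$.

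Some $j$ therefore has $\beta_j\le2\rho/\gamma$, and $\|H-H'_j\|_\infty\le\rho+2\rho/\gamma\le\eta$. Distinct vertices of $P(L)$ are at distance at least $\gamma>2\eta$, so the map $H\mapsto H'_j$ is injective. There is also an injection in the other direction, so this map is a bijection. □

**Theorem 1.** *Let $0<\eta\le\gamma/3$ and $0<\delta<1$. There is an estimator which, given*

$$N\ge288\,\eta^{-2}\gamma^{-2^{n+1}-2}\ln(2/\delta)$$

*independent words drawn from any $L\in\mathcal C(n,\gamma,\Sigma)$, returns with probability at least $1-\delta$ the number $\mathrm{size}(L)$ and every vertex of $P(L)$ within $\eta$ in $\|\cdot\|_\infty$.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that an empirical distribution function is uniformly within $\xi$ of the true one, except with probability $2e^{-2N\xi^2}$. Take $\xi=\eta\gamma\pi/24$. The dictionary order on $\Sigma^*$ embeds in the reals, and the sets $\{u\}$ and $u\Sigma^*$ are intervals for this order. With probability at least $1-\delta$, the empirical distribution $\hat L$ thus satisfies $d(\hat L,L)\le2\xi$.

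Choose any $L'\in\mathcal C(n,\gamma,\Sigma)$ with $d(\hat L,L')\le2\xi$ and return the vertices of $P(L')$. Since $d(L,L')\le4\xi$, Lemma 2 applies. □

*Remark 1.* We make no claim about running time. If the robust automata are also deterministic, the shortest isolating words have length less than $n$, and the same proof works with $\pi=\gamma^n$. The second exponential comes from non determinism.

## 3 A counter made of vectors

Fix an integer $m\ge1$ and a real $t\in(0,1/2]$. Put $t_j=t^{2^j}$, so that $t_{j+1}=t_j^2$. Let $Y=\{0,\dots,m+1\}\times\{0,1\}$, and let $e_{j,f}$ be the unit row vectors of $\mathbb R^Y$. We call $j$ the *level* and $f$ the *flag*.

A *token* is a tuple $\kappa=(j,d,f,f')$ with $0\le j\le m$, a digit $d\in\{0,1,2\}$ and two flags. There are also two *anchors* $p_0$ and $p_1$. Their vectors are

$$v_\kappa=t_j^{\,d}\,e_{j+1,f'}-e_{j,f},\qquad v_{p_f}=e_{0,f}.$$

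Let $G$ consist of the anchors and the *signed tokens* $(\kappa,\sigma)$, where $\sigma=\pm1$ and $v_{(\kappa,\sigma)}=\sigma v_\kappa$. Thus $|G|=24(m+1)+2$.

Each $v_g$ has entries in $[-1,1]$, of which at most two are nonzero. It equals $\pm1$ at its *pivot* $y(g)$, which is $(j,f)$ for a signed token and $(0,f)$ for $p_f$. Moreover $\sum_{g\in G}v_g=e_{0,0}+e_{0,1}$.

Let $F\subseteq G$ consist of $p_1$, the tokens $(j,0,1,1)$ for $j<m$, and the token $(m,1,1,1)$, all tokens having sign $+1$. The sum of their vectors telescopes:

$$\sum_{g\in F}v_g=t^{2^m}e_{m+1,1}.\tag{2}$$

**Definition 2.** *An operation $a$ consists of a set $G_a\subseteq G$ of admitted elements, a $G_a\times G$ matrix $W_a$ with entries in $\{0\}\cup[t,3/2]$, and a $Y\times Y$ matrix $\Lambda_a$ with entries in $[-1,1]$, such that*

$$v_g\Lambda_a=\sum_{g'\in G}W_a(g,g')\,v_{g'}\qquad\text{for all }g\in G_a.\tag{3}$$

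*It leads from any set $X\subseteq G_a$ to the set $\{g'\mid W_a(g,g')>0\text{ for some }g\in X\}$.*

**Lemma 3.** *There is a set $\mathcal O$ of $2\lceil\log(m+2)\rceil+52$ operations such that, for each $g\in G$, some sequence of them leads from $F$ to $\{g\}$.*

*Proof.*

**The counting operations.** Each of these operations sends an admitted token or anchor to another one, with a *factor* $w\in(0,1]$, or erases it. In the first case $\Lambda_a$ maps the old vector to $w$ times the new one. In the second case it maps the old vector to $0$.

1. *Filter* $(i,\beta)$, for $0\le i<\lceil\log(m+2)\rceil$ and $\beta\in\{0,1\}$. Let $\chi(j)=1$ if bit $i$ of $j$ equals $\beta$, and $\chi(j)=0$ otherwise. The matrix maps $e_{j,f}$ to $e_{j,f\chi(j)}$. Everything is admitted, with factor 1:
$$(j,d,f,f')\mapsto(j,d,f\chi(j),f'\chi(j+1)),\qquad p_f\mapsto p_{f\chi(0)}.$$

2. *Step.* The matrix maps $e_{j,f}$ to $t_j^{\,f}e_{j,1}$. The anchor $p_f$ goes to $p_1$ with factor $t^f$. The vector of $(j,d,f,f')$ is mapped to
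$$t_j^{\,d}t_{j+1}^{\,f'}e_{j+1,1}-t_j^{\,f}e_{j,1}=t_j^{\,f}\big(t_j^{\,d-f+2f'}e_{j+1,1}-e_{j,1}\big).$$
We admit this token when $d-f+2f'\in\{0,1,2\}$, and send it to $(j,d-f+2f',1,1)$ with factor $t_j^{\,f}$.

3. *Stop.* The matrix maps every $e_{j,f}$ to $e_{0,1}$. Both anchors go to $p_1$ with factor 1. Tokens with $d=0$ are admitted and erased. The others are not admitted.

A signed token is admitted when its token is. If an anchor $p$ goes to $p'$ with factor $w$, put $W_a(p,p')=w$, which is $1$ or $t$. If a token $\kappa$ goes to $\kappa'$ with factor $w$, put

$$W_a\big((\kappa,\sigma),(\kappa',\sigma')\big)=1+\sigma\sigma'w/2\in[1/2,3/2].$$

All other entries are zero. Equation (3) holds because $\sum_{\sigma'}(1+\sigma\sigma'w/2)\sigma'=\sigma w$. In particular, the tiny factors $t_j$ with $j\geq1$ occur only as differences between weights.

**From $F$ to $\{p_1\}$.** Say that a set *represents* $(d_0,\dots,d_m)$ if it consists of $p_1$ and, for each $j$, one or both signed versions of $(j,d_j,1,1)$. The set $F$ represents $(0,\dots,0,1)$.

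Let $j$ be the least level with $d_j>0$. Apply, for each $i$, the filter that agrees with bit $i$ of $j$. This clears all flags except those of level $j$. *Step* is then admitted. It lowers $d_j$ by one, raises $d_{j-1}$ from 0 to 2 if $j>0$, and restores the flags. The tuple $(d_m,\dots,d_0)$ decreases lexicographically, so by repeating this we reach the zero tuple. *Stop* then leads to $\{p_1\}$.

**From $\{p_1\}$ to any singleton.** Fix a cyclic permutation $g\mapsto g^+$ of $G$. Split $G$ into 50 classes: each anchor is alone, and the signed tokens are grouped by $(j\bmod2,d,f,f',\sigma)$. Within a class, $v_g$ vanishes at the pivots of the other elements.

For each class, define an operation admitting exactly that class. Its nonzero weights are $W_a(g,g^+)=1$. Its matrix maps $e_{y(g)}$ to $v_g(y(g))\,v_{g^+}$ for $g$ in the class, and all other unit vectors to $0$. Then (3) holds, and these operations lead from any $\{g\}$ to $\{g^+\}$. □

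*Example 1.* For $m=2$, the digits $d_0d_1d_2$ run through $001$, $020$, $210$, $110$, $010$, $200$, $100$, $000$. At each stage,

$$v_{p_1}+\sum_j\Big(\prod_{l<j}t_l^{\,d_l}\Big)v_{(j,d_j,1,1)}=t^{\sum_jd_j2^j}e_{m+1,1}.$$

The successive remainders are $t^4,t^4,t^4,t^3,t^2,t^2,t,1$. The tokens almost cancel the anchor at first, and uncover it as the counter runs down.

## 4 Two close languages with different bases

The smaller automaton will contain one copy of the counter. The larger one will contain several copies, displaced in the directions $v_g$. By (2), the displacement is almost invisible when a copy is entered at $F$. By Lemma 3, every displaced state is nevertheless a residual.

### 4.1 Non negative matrices

Fix an integer $k\ge1$. Let $\Theta=\{0,1/k,\dots,1\}$ and $Z=Y\times\{1,2\}\times\{\pm1\}$, and fix $z_0\in Z$. For $v\in\mathbb R^Y$ and $\theta\in\Theta$, define $v^\theta\in\mathbb R^Z$ by

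$$v^\theta(y,h,\sigma)=\sigma\,\theta^h\,v(y).$$

Its entries sum to zero. Put $S_A=G\cup Z$ and $S_B=(G\times\Theta)\cup Z$. We view $S_A$ as a subset of $S_B$ by identifying $g$ with $(g,0)$. Let $\Phi$ be the $S_B\times S_A$ matrix with rows

$$\Phi_{(g,\theta)}=\mathbf 1_g+v_g^\theta,\qquad\Phi_z=\mathbf 1_z.$$

Its entries lie in $[-1,1]$, its rows sum to 1, and its restriction to $S_A$ is the identity.

The set $\Gamma$ of *commands* consists of the operations of $\mathcal O$, a command *turn*, a command *home*, and a command $\mathit{start}_\theta$ for each $\theta\in\Theta$. For $a\in\mathcal O$, define a $Z\times Z$ matrix by

$$T_a\big((y,h,\sigma),(y',h',\sigma')\big)=\begin{cases}1+\sigma\sigma'\Lambda_a(y,y')/2&\text{if }h=h',\\1&\text{otherwise.}\end{cases}$$

Summing over $\sigma$ shows that

$$v^\theta T_a=(v\Lambda_a)^\theta.\tag{4}$$

Let $T_{\mathit{turn}}$ be the matrix of a cyclic permutation of $Z$, and let $G_{\mathit{turn}}=\emptyset$.

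We now define an $S_B\times S_B$ matrix $V_a$ for each command. Unspecified entries are zero. For $a\in\mathcal O\cup\{\mathit{turn}\}$:

- row $z$ is $T_a(z,\cdot)$ on $Z$;
- if $g\in G_a$, row $(g,\theta)$ is $W_a(g,\cdot)$ on $G\times\{\theta\}$;
- if $g\notin G_a$, row $(g,\theta)$ is 1 throughout $G\times\{\theta\}$, and on $Z$ it is
$$4\cdot\mathbf 1_Z+v_g^\theta T_a-\sum_{g'\in G}v_{g'}^\theta.\tag{5}$$

Every row of $V_{\mathit{home}}$ is $\mathbf 1_{z_0}$, and every row of $V_{\mathit{start}_\theta}$ is $\mathbf 1_{F\times\{\theta\}}$.

Finally, let $U_a$ be the restriction of $V_a$ to $S_A\times S_A$, except that every row of $U_{\mathit{start}_\theta}$ is $\mathbf 1_F$, whatever the value of $\theta$.

**Lemma 4.**

1. *The nonzero entries of $U_a$ and $V_a$ lie in $[t,7]$.*
2. *For each $q\in S_B$, row $z_0$ of some product of matrices $V_a$ has support $\{q\}$. The same holds for $S_A$ and the $U_a$.*
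3. *We have $V_a\Phi=\Phi U_a$ unless $a$ is a start command. In that case each row of $V_a\Phi-\Phi U_a$ has sum zero and $\|\cdot\|_1$-norm at most $4t^{2^m}$.*
4. *For each $q\in S_B$ there is $\ell\in\mathbb R^{S_A}$ with $\|\ell\|_1\le7$ such that $\ell\cdot\Phi_q\ge\ell\cdot\Phi_{q'}+k^{-2}$ for all $q'\ne q$.*

*Proof.* (1) The entries of $v_g^\theta T_a$ have absolute value at most 2, by (4) for an operation and directly for *turn*. Those of $\sum_{g'}v_{g'}^\theta$ have absolute value at most 1. So (5) has entries in $[1,7]$. The other cases follow from the definitions.

(2) For $(g,\theta)$, use $\mathit{start}_\theta$ followed by the sequence of Lemma 3. For $z\in Z$, use *home* and then repeat *turn*.

(3) For *home* and for rows in $Z$, the identity is immediate when $a$ is not a start command. Let $a\in\mathcal O\cup\{\mathit{turn}\}$. Row $(g,\theta)$ of $\Phi U_a$ is $U_a(g,\cdot)+v_g^\theta T_a$.

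If $g\in G_a$, the same row of $V_a\Phi$ is $\sum_{g'}W_a(g,g')(\mathbf 1_{g'}+v_{g'}^\theta)$, and the two agree by (3) and (4). If $g\notin G_a$, the last term of (5) cancels the displacements of the states of $G\times\{\theta\}$. This leaves $\mathbf 1_G+4\cdot\mathbf 1_Z+v_g^\theta T_a$, as required.

For $\mathit{start}_\theta$, each row of the difference is $\sum_{g\in F}v_g^\theta$, and we apply (2).

(4) If $q=z\in Z$, let $\bar z$ be $z$ with its sign reversed, and take $\ell=3\cdot\mathbf 1_z+2\cdot\mathbf 1_{\bar z}$. Its value is 3 on $\Phi_z$ and at most 2 on every other row.

If $q=(g,\theta)$, let $y=y(g)$ and $\sigma=v_g(y)$, and take

$$\ell=4\cdot\mathbf 1_g+2\theta\,\mathbf 1_{(y,1,\sigma)}-\mathbf 1_{(y,2,\sigma)}.$$

Its value on $\Phi_{(g,\theta')}$ is $4+\theta^2-(\theta-\theta')^2$. On every remaining row it is at most 3. □

### 4.2 The automata

Let $\Sigma$ contain two letters $\mathtt0$ and $\mathtt1$. Put $s=|\Gamma|$ and $r=\lfloor s/(|\Sigma|-1)\rfloor$. Assign distinct pairs $(i_a,x_a)\in\{0,\dots,r\}\times(\Sigma\setminus\{\mathtt0\})$ to the commands. Identify $S_A$ with $\{1,\dots,D\}$, adopt the convention $\Phi_q(D+1)=0$, and set

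$$\lambda=1-\frac1{r+2},\qquad\mu=\frac1{64\,s\,|S_B|\,(r+2)}.$$

Note that $\lambda^r\ge1/3$.

The automaton $B$ has states $(q,i)$, for $q\in S_B$ and *positions* $0\le i\le r$, together with states $\omega_1,\dots,\omega_{D+1}$. Its only initial state is $(z_0,r)$. Its transitions are:

| Type | From | Letter | To | Probability |
|---|---|---|---|---|
| T1 | $(q,i)$, $i\ge1$ | $\mathtt0$ | $(q,i-1)$ | $\lambda$ |
| T2 | $(q,i_a)$ | $x_a$ | $(q',r)$ | $\mu V_a(q,q')$ |
| T3 | $(q,0)$ | $\mathtt0$ | $\omega_j$ | $\mu(2+\Phi_q(j))$ |
| T4 | $\omega_j$, $j\ge2$ | $\mathtt0$ | $\omega_{j-1}$ | $1$ |
| T5 | $\omega_1$ | $\mathtt1$ | $\omega_{D+1}$ | $1/2$ |

Each state stops with the remaining probability. The transitions of types T2 and T3 leaving one state have total probability at most

$$7s|S_B|\mu+3(D+1)\mu\le8s|S_B|\mu=\frac1{8(r+2)}.\tag{6}$$

Hence $\tau(q,i)\ge1/(2(r+2))\ge\mu$, and $B$ is a PFA.

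The automaton $A$ is defined in the same way, with $S_A$ and $U_a$ in place of $S_B$ and $V_a$, and with the same $\lambda$ and $\mu$.

**Proposition 1.** *Let $0<\gamma\le\min\{t\mu,\ \mu^3/(7000k^2)\}$. Then $A$ and $B$ are $\gamma$-robust PRFA. If $B$ has at most $n$ states, then*

$$\|L_A-L_B\|_1\le n\,\gamma^{-n}\,t^{2^m}.$$

*Proof.* The first three steps apply to both automata.

**Every state is isolated by a word.** From position $r$, the word $\mathtt0^{r-i_a}x_a$ applies the matrix of command $a$, multiplied by a scalar at least $\mu/3$, and returns to position $r$. By Lemma 4(2), each $(q,r)$ is isolated. Appending $\mathtt0^{r-i}$ isolates $(q,i)$. Appending $\mathtt0^{r+1+D}$ instead isolates $\omega_1$, and a further $\mathtt1\mathtt0^{D+1-j}$ isolates $\omega_j$.

**Conditions (R1) and (R3) hold.** By Lemma 4(1), all nonzero parameters are at least $t\mu$. The commands $\mathit{start}_\theta$ and *turn* take the initial state to any given element of $(G\times\{\theta\})\cup Z$, at position $r$, with probability at least $(\mu/3)^2$. Continuing with T1 and T3 shows that every state is visited with probability at least $\mu^3/27$.

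**Condition (R2) holds.** The word $\mathtt0^{j-1}\mathtt1\mathtt0^D$ has probability $1/4$ from $\omega_j$ and probability 0 from the other states $\omega_{j'}$. From $(q,i)$ it requires a transition of type T2 or T3. A run visits at most $r+1$ states before the first such transition, so by (6) the probability is less than $1/8$. This separates $\omega_j$ from the convex hull of the others by $1/8$.

Now fix a state $(q,i)$. From any state $(q',i')$, the word $\mathtt0^l$ has probability

$$\begin{cases}\lambda^l\,\tau(q',i'-l)&\text{if }l\le i',\\ \lambda^{i'}\mu\,(2+\Phi_{q'}(l-i'))/2&\text{if }i'<l\le i'+D+1,\\0&\text{otherwise.}\end{cases}$$

In the first two cases this is at least $\mu/6$. For $1\le j\le D+2$, consider the linear form $\psi_j(L)=2L(\mathtt0^{i+j})/(\lambda^i\mu)$. On stochastic languages it takes values in $[0,6/\mu]$. On state languages we have:

- at $(q',i)$: $\psi_j=2+\Phi_{q'}(j)$ for $j\le D$, $\psi_{D+1}=2$ and $\psi_{D+2}=0$;
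- at positions below $i$ and at the states $\omega_{j'}$: $\psi_{D+1}=\psi_{D+2}=0$;
- at positions above $i$: $\psi_{D+2}\ge1/3$.

Take the vector $\ell$ given by Lemma 4(4) for $q$, put $K=42/\mu+1$, and let

$$\psi=\sum_{j\le D}\ell_j\psi_j+K\psi_{D+1}-\frac{18K}{\mu}\psi_{D+2}.$$

The first sum has absolute value at most $K-1$. So $\psi\ge K+1$ at position $i$, and $\psi\le K-1$ at every other state. At $(q',i)$, the value of $\psi$ is $\ell\cdot\Phi_{q'}$ plus a constant. Its value at $(q,i)$ therefore exceeds its value at every other state by at least $k^{-2}$.

As a combination of word probabilities, $\psi$ has coefficients of total absolute value at most

$$(6/\mu)(7+K+18K/\mu)\le7000\,\mu^{-3}.$$

The distance in (R2) is thus at least $\mu^3/(7000k^2)$.

**The languages are close.** Extend $\Phi$ to a matrix $\Psi$ from the states of $B$ to those of $A$. It acts as $\Phi$ at each position and fixes each $\omega_j$. Then $\Psi\mathbf 1=\mathbf 1$ and $\iota_B\Psi=\iota_A$. Put $E_x=M^B_x\Psi-\Psi M^A_x$.

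Transitions T1, T4 and T5 contribute nothing to $E_x$. Neither does T3, since

$$\sum_{q'\in S_A}\Phi_q(q')\,(2+\Phi_{q'}(j))=2+\Phi_q(j).$$

By Lemma 4(3) applied to T2, we have $E_x\mathbf 1=0$, and every state $b$ of $B$ satisfies

$$\sum_x\|E_x(b,\cdot)\|_1\le4s\mu\,t^{2^m}\le t^{2^m}.$$

From $E_x\mathbf 1=0$ and $\Psi\mathbf 1=\mathbf 1$ we also get $\tau_B=\Psi\tau_A$.

Let $\Delta_b=L_{B,b}-\sum_{b'}\Psi(b,b')L_{A,b'}$. This function vanishes on the empty word, and

$$\Delta_b(xw)=\sum_{b'}M^B_x(b,b')\Delta_{b'}(w)+\sum_{b'}E_x(b,b')L_{A,b'}(w).$$

With $M=\sum_xM^B_x$, it follows that

$$\|\Delta_b\|_1\le t^{2^m}+\sum_{b'}M(b,b')\|\Delta_{b'}\|_1.\tag{7}$$

From each state, some run stops after fewer than $n$ transitions. By (R1), this gives $M^n\mathbf 1\le(1-\gamma^n)\mathbf 1$. All the norms in (7) are finite, so iterating it yields

$$\|\Delta_b\|_1\le t^{2^m}\sum_{l\ge0}(M^l\mathbf 1)(b)\le n\gamma^{-n}t^{2^m}.$$

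At the initial state, $\Delta_b=L_B-L_A$. □

## 5 Limits of PRFA learning

Throughout this section,

$$\nu=n\cdot\min\{1,\ |\Sigma|/\log n\}.$$

**Theorem 2.** *For every integer $R\ge1$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, all $0<\gamma\le n^{-4}$ and every alphabet $\Sigma$ with at least two letters, there are $L,L'\in\mathcal C(n,\gamma,\Sigma)$ such that*

$$\mathrm{size}(L')>R^2\,\mathrm{size}(L)\qquad\text{and}\qquad\|L-L'\|_1\le\gamma^{2^{c\nu}}.$$

*Proof.* We take $L=L_A$ and $L'=L_B$, with $k=6R^2$ and $t=\sqrt\gamma$. The constants below depend only on $R$.

Since $|Z|=8(m+2)\le|G|$, the automaton $A$ has $(r+2)D+1\le6(r+1)|G|$ states. The automaton $B$ has at least $(k+1)(r+1)|G|$ states. The ratio therefore exceeds $R^2$.

We have $s=O(\log m)$, so $B$ has $O\big(m(1+\log m/|\Sigma|)\big)$ states. This is at most $n$ if $m=\lfloor2c\nu\rfloor$ and $c$ is small enough. Then $1/\mu=O(n\log n)$. For large $n$ it follows that $\mu\ge n^{-2}\ge t$, so that $t\mu\ge\gamma$, and also that $\mu^3/(7000k^2)\ge n^{-4}\ge\gamma$.

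By Proposition 1, both automata are $\gamma$-robust, and hence minimal. Since $n\le1/\gamma$ and $m=\Omega(n/\log n)$, for large $n$ we obtain

$$\|L-L'\|_1\le\gamma^{2^{m-1}-n-1}\le\gamma^{2^{c\nu}}.\qquad\square$$

**Theorem 3.** *Let $R,c,n,\gamma,\Sigma$ be as in Theorem 2. Let $N^*$ be the least number of independent words from which some estimator, possibly randomized, finds $\mathrm{size}(L)$ within a factor $R$ with probability at least $2/3$, for every $L\in\mathcal C(n,\gamma,\Sigma)$. Then*

$$\tfrac23\,\gamma^{-2^{c\nu}}\ \le\ N^*\ \le\ O\big(\gamma^{-2^{n+1}-4}\big).$$

*In particular, for fixed $R$, we have $N^*=\gamma^{-2^{\Theta(n)}}$ when $|\Sigma|\ge\log n$, and $N^*\ge\gamma^{-2^{\Omega(n/\log n)}}$ when $|\Sigma|=2$.*

*Proof.* The upper bound is Theorem 1 with $\eta=\gamma/3$ and $\delta=1/3$.

No answer is acceptable for both languages of Theorem 2. If $N$ words suffice, the two laws of the sample must therefore be at total variation distance at least $1/3$. This distance is at most $N\|L-L'\|_1/2$, which gives the lower bound. □

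The algorithm of [1] reads a *rich sample*, that is, a set of pairs $(u,L(u\Sigma^*))$. The same two languages limit how far these values can be rounded.

**Corollary 1.** *Let $L,L'$ be as in Theorem 2, and let $E=2^{c\nu}$. Every rich sample of $L'$ is a rich sample of $L$ up to absolute error $\gamma^E$. If its words have length at most $E/2-1$, it is also a rich sample of $L$ up to relative error $\gamma^{E/2}$.*

*Proof.* The first claim follows from the bound on $\|L-L'\|_1$. If $|u|\le E/2-1$, then by (R1) each of $L(u\Sigma^*)$ and $L'(u\Sigma^*)$ is either zero or at least $\gamma^{E/2}$. They differ by at most $\gamma^E$, so they both vanish or their relative difference is at most $\gamma^{E/2}$. □

Thus a rounded rich sample that tells these targets apart must contain words of length $2^{\Omega(\nu)}$ or values with $2^{\Omega(\nu)}$ significant digits, however its words are chosen.

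*Remark 2.* We allow real parameters, as [1] does, and the example needs parameters with many digits. Indeed, two PFA with at most $n$ states and different languages already differ on a word of length less than $2n$ [14]. If all their parameters have a common denominator $J$, they differ there by at least $J^{-2n-1}$. A doubly exponentially small distance therefore requires a doubly exponentially large denominator. Theorem 2 shows that this much precision can determine the structure although all the quantities in (R1)–(R3) are at least $n^{-4}$.

## Conclusion

The base of a PRFA language can be estimated from random words, as was hoped in [1]. For robust targets with real parameters, however, the worst-case cost is doubly exponential, and it is already incurred in estimating the number of states. With at least $\log n$ letters, the two bounds agree up to a constant in the top exponent. The obstacle concerns the structure rather than the distribution, since the smaller language in our example approximates the larger one extremely well.

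Over a fixed alphabet of at least two letters, the top exponent lies between orders $n/\log n$ and $n$. The logarithm comes from addressing the levels of the counter, and we do not know whether it can be removed.

## References

1. Esposito, Y., Lemay, A., Denis, F., Dupont, P.: Learning probabilistic residual finite state automata. In: ICGI 2002, LNAI 2484, 77–91
2. Denis, F., Esposito, Y.: Learning classes of probabilistic automata. In: COLT 2004
3. Denis, F., Esposito, Y., Habrard, A.: Learning rational stochastic languages. In: COLT 2006. arXiv:cs/0602062
4. Chu, W., Chen, S., Bonsangue, M.: Learning probabilistic automata using residuals. In: ICTAC 2021, LNCS 12819, 295–313
5. Denis, F., Esposito, Y.: Rational stochastic languages. arXiv:cs/0602093 (2006)
6. de la Higuera, C., Oncina, J.: Learning stochastic finite automata. In: ICGI 2004, LNAI 3264
7. Ron, D., Singer, Y., Tishby, N.: On the learnability and usage of acyclic probabilistic finite automata. J. Comput. Syst. Sci. **56** (1998) 133–152
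8. Moitra, A., Valiant, G.: Settling the polynomial learnability of mixtures of Gaussians. In: FOCS 2010
9. Zhang, J., Amin, S., Zhang, J., Jaillet, P.: From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575 (2026)
10. Hansen, K.A., Koucký, M., Miltersen, P.B.: Winning concurrent reachability games requires doubly-exponential patience. In: LICS 2009
11. Turakainen, P.: Generalized automata and stochastic languages. Proc. Amer. Math. Soc. **21** (1969) 303–309
12. Arora, S., Ge, R., Kannan, R., Moitra, A.: Computing a nonnegative matrix factorization – provably. In: STOC 2012
13. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18** (1990) 1269–1283
14. Paz, A.: Introduction to Probabilistic Automata. Academic Press (1971)
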